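# Estimating the spectra of overlapping marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $N$ copies of a multipartite density operator, the spectrum of any one marginal can be estimated with the error exponent of Keyl and Werner, a relative entropy. We determine which fractions of this exponent can be guaranteed simultaneously for a family of marginals, when the guarantee must hold for all non-singular states, all errors and all local dimensions. They are exactly the fractions obtained by dividing the copies into batches and measuring, on each batch, the Young frames of subsystems which are pairwise nested or disjoint. If the relative entropy is weakened to its quadratic Pinsker bound, the answer changes: in every local dimension $d\ge2$, the only constraint is that the fractions of two partially overlapping subsystems sum to at most one.

## I. Introduction

A composite quantum system has many spectra, one for each subsystem. Its entropies, its mutual informations and, for a pure state, its entanglement across every cut are functions of these spectra. An experimenter with $N$ identically prepared systems will therefore often want several of them at once, and has to decide how to spend the copies.

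For one spectrum, Keyl and Werner [1] showed that the normalized Young frame of the $N$-fold system is a good estimate. The probability of finding it near $s$, when the true spectrum is $r$, decays exponentially in $N$, and the rate is the relative entropy $I(s,r)$. Bounds for finite $N$ were given in [2,3]. By the quantum Stein lemma [4], applied to commuting states with spectra $s$ and $r$, no consistent estimator has a larger rate. Recent improvements and lower bounds [5] concern a different question, namely how $N$ must grow with the dimension.

For several spectra, nothing is lost as long as the subsystems are pairwise nested or disjoint, because their Young frames can then be measured jointly [3,6]. For subsystems such as $\{1,2\}$ and $\{2,3\}$ the projections no longer commute. Christandl, Şahinoğlu and Walter [6] studied this situation and related the overlaps of the projections to the existence of states with given marginal spectra. They do not determine the error exponents of a joint estimate.

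One may also estimate the whole state and compute its marginals. The best covariant rate for state estimation is that of Keyl [7], as proved in [8], and a related converse for universal tests is given in [9]. These converses do not settle our problem, in which no eigenvectors have to be estimated. On the positive side, the fidelity bound of Haah et al. [10] gives every marginal at least half the rate $I$, to leading order for small errors. This factor two is familiar from local estimation theory [11]. It suggests that a good collective measurement might retain a fixed fraction of the Keyl–Werner rate, however many marginals are wanted.

We show that this is false, and we find the exact trade-off for every family of subsystems. If fractions of $I$ are to be guaranteed for all non-singular states, all errors and all local dimensions, no measurement gives larger fractions than splitting the copies among commuting measurements of Young frames. The best common fraction is the inverse of a fractional chromatic number. Such numbers also occur in the sample complexity of estimating Pauli expectations with restricted measurements [12], whereas here all measurements on the $N$ copies are allowed. We also find the exact trade-off, in every dimension, for the quadratic bound $\frac12\|s-r\|_1^2$, which is the form in which the theorem of [1] is often used. There a factor two is all that has to be paid.

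The main idea is to count zeros. Along a polynomial curve of purifications, the amplitude of a measurement result is again a polynomial. An error bound of relative entropy type forces it almost to vanish, to high order, wherever a marginal loses rank. To find a curve on which these demands exceed the degree, we use the discovery of Alman and Williams [13] that Walsh–Hadamard matrices are not rigid: each is the sum of a matrix of relatively low rank and a sparse matrix.

## II. Statement of the Results

Let $\mathcal H=(\mathbb C^d)^{\otimes n}$ describe $n$ sites of dimension $d\geq2$, and let $\mathcal F$ be a family of distinct non-empty subsets of $\{1,\dots,n\}$. For a density operator $\rho$ on $\mathcal H$, let $r_A$ be the spectrum of its marginal on $A$. It lies in the convex set $\Sigma_A$ of decreasingly ordered probability vectors of length $d^{|A|}$. We compare spectra by the two functions
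$$
I(s,r)=\sum_j s_j\ln\frac{s_j}{r_j},\qquad Q(s,r)=\tfrac12\|s-r\|_1^2 .
$$
Both are convex in $s$, and $I\geq Q$ by Pinsker's inequality.

We recall the Schur–Weyl decomposition [14]
$$
\mathcal H^{\otimes N}\cong\bigoplus_Y\mathcal R_Y\otimes\mathcal S_Y ,\tag{1}
$$
where $Y$ runs over Young frames with $N$ boxes and at most $\dim\mathcal H$ rows. The permutations of the copies act trivially on $\mathcal R_Y$ and by inequivalent irreducible representations on the $\mathcal S_Y$. Let $P_Y$ be the projection onto a summand, and let $P_Y^A$ be the analogous projection for the $N$ copies of subsystem $A$. The theorem of Keyl and Werner, in the form proved in [2,3], gives
$$
\operatorname{tr}(\rho^{\otimes N}P^A_Y)\le \operatorname{poly}(N)\,e^{-NI(Y/N,\,r_A)} .\tag{2}
$$
Here and below, $\operatorname{poly}(N)$ denotes a polynomial independent of the states and outcomes involved. The number of frames is also at most $\operatorname{poly}(N)$.

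An *estimator* is a sequence of positive operator valued measures $E_N$ on $\mathcal H^{\otimes N}$, with outcomes $(s_A)_{A\in\mathcal F}\in\prod_A\Sigma_A$. No symmetry is assumed. We write $K_N^A$ for the distribution of $s_A$ in the state $\rho^{\otimes N}$.

Let $J$ be $I$ or $Q$. We call a vector of fractions $\alpha\in[0,1]^{\mathcal F}$ *$J$-attainable in dimension $d$* if some estimator satisfies
$$
\limsup_{N\to\infty}\frac1N\ln K_N^A(\Delta)\le-\alpha_A\inf_{s\in\Delta}J(s,r_A)\tag{3}
$$
for every non-singular $\rho$, every $A\in\mathcal F$ and every closed $\Delta\subset\Sigma_A$. The convergence need not be uniform in $\rho$.

Two sets *cross* if they are neither nested nor disjoint. A subfamily is *laminar* if no two of its members cross. Let
$$
\Lambda(\mathcal F)=\operatorname{conv}\{\mathbf 1_{\mathcal L}:\ \mathcal L\subset\mathcal F\text{ laminar}\}
$$
be the convex hull of the indicator vectors of laminar subfamilies, including the empty one. This is the stable set polytope of the *crossing graph*, whose vertices are the members of $\mathcal F$ and whose edges are the crossing pairs.

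**Theorem 1.** *A vector $\alpha\in[0,1]^{\mathcal F}$ is $I$-attainable in every dimension if and only if $\alpha\in\Lambda(\mathcal F)$. More precisely, let $m$ be the number of crossing pairs, and let $L$ be a positive integer with $\delta:=2^{m+1}e^{-L/18}<1$. If $\alpha$ is $I$-attainable in a single dimension $d\geq2^{mL}$, then $(1-\delta)\alpha\in\Lambda(\mathcal F)$.*

**Theorem 2.** *For each $d\geq2$, a vector $\alpha\in[0,1]^{\mathcal F}$ is $Q$-attainable in dimension $d$ if and only if $\alpha_A+\alpha_B\le1$ for every crossing pair $A,B$.*

The converse in Theorem 1 uses $O(m^2+m\ln(1/\delta))$ qubits per site. For large subsystems, one qubit per site already gives a bound of the right order.

**Theorem 3.** *If $\alpha$ is $I$-attainable in some dimension $d\geq2$, and $n/2<\ell\le n$, then*
$$
\sum_{A\in\mathcal F,\ |A|=\ell}\alpha_A\le4 .
$$
*In particular, if $\mathcal F$ consists of all non-empty subsets, then for each $d\ge2$ the supremum of the $I$-attainable common fractions lies between $1/\binom n{\lfloor n/2\rfloor}$ and $4/\binom n{\lfloor n/2\rfloor+1}$.*

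By Theorem 1, the best common fraction of $I$ valid in all dimensions is the inverse of the fractional chromatic number of the crossing graph. By Theorem 2, the best common fraction of $Q$ is $1/2$ whenever there is a crossing pair. Some examples follow.

| Family | Fraction of $I$ (all $d$) | Fraction of $Q$ |
|---|---|---|
| $\{1,2\},\{2,3\}$ | $1/2$ | $1/2$ |
| neighbouring pairs on a ring of five sites | $2/5$ | $1/2$ |
| all $\ell$-element sets, $2\le\ell<n$ | $\lfloor n/\ell\rfloor/\binom n\ell$ | $1/2$ |

In the second example no three sets cross pairwise. Thus Theorem 1 contains constraints beyond those coming from mutually incompatible measurements.

## III. Proofs

We first construct the estimators. We then translate (3) into a statement about polynomials, from which all three converses follow.

### A. The estimators

The projection $P_Y^A$ is a linear combination of the permutations of the copies of $A$, and it commutes with each of them. If $A\subset B$, a permutation of the copies of $B$ factorizes over $A$ and $B\setminus A$. Hence $P_Y^A$ commutes with these permutations, and with every $P^B_{Y'}$. Projections of disjoint subsystems also commute.

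For a laminar family $\mathcal L$ we can therefore measure the joint projections
$$
\Pi_y=\prod_{A\in\mathcal L}P^A_{Y_A},\qquad y=(Y_A)_{A\in\mathcal L},
$$
and report $s_A=Y_A/N$ for $A\in\mathcal L$, and fixed values otherwise. By (2),
$$
\mathbb E\,\exp\big(N\alpha_AJ(s_A,r_A)\big)\le\operatorname{poly}(N)\qquad(A\in\mathcal F)\tag{4}
$$
holds with $\alpha=\mathbf 1_{\mathcal L}$, for both $J=I$ and $J=Q$.

Suppose that (4) can be achieved for each of finitely many vectors $\alpha^l$, and let $\alpha=\sum_l\lambda_l\alpha^l$ be a convex combination. Run the $l$-th estimator on its own batch of $N_l=\lfloor\lambda_lN\rfloor$ copies, with results $s_A^l$. Put
$$
N_A=\sum_lN_l\alpha^l_A=N\alpha_A-O(1),\qquad s_A=\frac1{N_A}\sum_lN_l\alpha_A^l\,s_A^l ,
$$
choosing $s_A$ arbitrarily if $N_A=0$. Convexity of $J$ and independence of the batches give $\mathbb E\exp(N_AJ(s_A,r_A))\le\operatorname{poly}(N)$. Markov's inequality then gives (3). This proves that every point of $\Lambda(\mathcal F)$ is $I$-attainable.

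For Theorem 2 it remains to achieve (4), with $J=Q$, at the extreme points of the polytope described there. Their coordinates lie in $\{0,\frac12,1\}$ [15]. Indeed, one can add any sufficiently small number, of either sign, to all coordinates in $(0,\frac12)$ and subtract it from all coordinates in $(\frac12,1)$ without leaving the polytope. At an extreme point, the sets with $\alpha_A=1$ form a laminar family $\mathcal L$, and a set with $\alpha_B=\frac12$ crosses no member of $\mathcal L$.

We measure $\Pi_y$ and then apply the pretty good measurement used for tomography in [10]. We must show that the first step does not reduce the exponent of the second for these sets $B$.

Let $d\sigma$ be the distribution of the marginal of a uniformly random unit vector in $\mathcal H\otimes\mathcal H$. Let $b_N\le\operatorname{poly}(N)$ be the dimension of the symmetric subspace of $(\mathcal H\otimes\mathcal H)^{\otimes N}$. By (1), this subspace is the sum over $Y$ of $\mathcal R_Y\otimes\mathcal R_Y$ tensored with one maximally entangled vector of $\mathcal S_Y\otimes\mathcal S_Y$. Taking the partial trace of its normalized projection gives
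$$
\Omega:=\int\sigma^{\otimes N}d\sigma=\frac1{b_N}\sum_Y\frac{\dim\mathcal R_Y}{\dim\mathcal S_Y}\,P_Y .
$$
Our observable has outcomes $(y,\sigma)$ and is given by
$$
\Pi_y\,\Omega^{-1/2}\sigma^{\otimes N}\Omega^{-1/2}\,\Pi_y\ d\sigma .
$$
For $A\in\mathcal L$ we report $Y_A/N$, so (4) holds as before. For $B\notin\mathcal L$ we report the spectrum $s_B$ of the marginal of $\sigma$ on $B$.

The operator $X=(\sqrt\sigma)^{\otimes N}\Pi_y(\sqrt\rho)^{\otimes N}$ commutes with the permutations of the copies, so $X=\bigoplus_YX_Y\otimes\mathbf 1$. Since $\Omega$ commutes with $\sigma^{\otimes N}$, the probability density of $(y,\sigma)$ is
$$
\|\Omega^{-1/2}X\|_2^2\le b_N\sum_Y(\dim\mathcal S_Y)^2\|X_Y\|_2^2\le b_N\|X\|_1^2 ,\tag{5}
$$
in terms of the Hilbert–Schmidt and trace norms.

If $B$ crosses no member of $\mathcal L$, then $\Pi_y=\sum_YP_Y^B\Pi_yP_Y^B$. Hölder's inequality and (2), used much as in [6], give
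$$
\begin{aligned}
\|X\|_1&\le\sum_Y\sqrt{\operatorname{tr}(\sigma^{\otimes N}P^B_Y)\operatorname{tr}(\rho^{\otimes N}P_Y^B)}\\
&\le\operatorname{poly}(N)\max_{t\in\Sigma_B}e^{-\frac N2[Q(t,s_B)+Q(t,r_B)]}\\
&\le\operatorname{poly}(N)\,e^{-\frac N4Q(s_B,r_B)} .
\end{aligned}
$$
The last step uses the triangle inequality. Thus the density (5) is at most $\operatorname{poly}(N)e^{-NQ(s_B,r_B)/2}$. There are only polynomially many $y$, and $d\sigma$ is a probability measure, so (4) holds with $\alpha_B=\frac12$. This proves the attainability in Theorem 2.

### B. Polynomial families of states

Fix an estimator satisfying (3). Let $\mathcal K$ be a finite dimensional auxiliary space, and let $\psi:\mathbb C\to\mathcal H\otimes\mathcal K$ be a polynomial with $\|\psi(0)\|=1$. The *rank across $A$* of a vector means its Schmidt rank between $A$ and everything else, including $\mathcal K$.

Since (3) is assumed only for non-singular states, we perturb $\psi$. For $\kappa>0$ and a maximally entangled unit vector $\Phi\in\mathcal H\otimes\mathcal H$, put
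$$
\psi_\kappa(z)=\psi(z)\oplus\kappa\Phi\in\mathcal H\otimes(\mathcal K\oplus\mathcal H),\qquad w(z)=\|\psi(z)\|^2+\kappa^2 .
$$
The normalized marginal $\rho(z)$ of this vector on $\mathcal H$ is non-singular. Denote its marginal spectra by $r_A(z)$.

For $\eta>0$, let $\Delta_A=\{s\in\Sigma_A:\|s-r_A(0)\|_1\le\eta\}$. Let $T_N$ be the operator which $E_N$ assigns to the event that $s_A\in\Delta_A$ for all $A$ with $\alpha_A>0$. Define
$$
v_N(z)=(T_N^{1/2}\otimes\mathbf 1)\,\psi_\kappa(z)^{\otimes N},\qquad u_N(z)=\frac1N\ln\|v_N(z)\|^2 .
$$
Then $v_N$ is a vector valued polynomial of degree at most $N\deg\psi$, and
$$
\|v_N(z)\|^2=w(z)^N\operatorname{tr}\big(T_N\rho(z)^{\otimes N}\big).
$$

By (3), applied to the sets $\{\|s-r_A(0)\|_1\geq\eta\}$, the trace tends to $1$ at $z=0$. As $w(0)\geq1$,
$$
\liminf_{N\to\infty}\|v_N(0)\|\geq1 .\tag{6}
$$
Applying (3) to $\rho(z)$ and $\Delta_A$ gives, for every $z$ and every $A\in\mathcal F$,
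$$
\limsup_{N\to\infty}u_N(z)\le\ln w(z)-\alpha_A\inf_{s\in\Delta_A}J\big(s,r_A(z)\big).\tag{7}
$$

The functions $u_N$ are subharmonic and bounded above by $\ln w$. We can therefore make (7) uniform by *Hartogs' lemma*. It states that if subharmonic functions $u_N$ on an open set are locally uniformly bounded above, and $\limsup u_N\le f$ pointwise with $f$ continuous, then for every compact subset and every $\gamma>0$ we have $u_N\le f+\gamma$ on that subset for all large $N$. For constant $f$ this is [16, Theorem 1.6.13]. The continuous case follows by covering the compact set with small discs.

The following lemma is the count of zeros announced in the introduction.

**Lemma.** *Let $\alpha$ be $I$-attainable in dimension $d$, and let $\psi$ be as above, of degree at most $g$. Let $p_j$ be finitely many distinct non-zero complex numbers, each with a set $A_j\in\mathcal F$ and integers $k_j\geq1$, $R_j\geq0$. The sets $A_j$ need not be distinct. Suppose that, as $z\to p_j$, the vector $\psi(z)$ is within distance $O(|z-p_j|^{k_j})$ of the set of vectors of rank at most $R_j$ across $A_j$. Let $t_j$ be the sum of all but the $R_j$ largest eigenvalues of the marginal of $\psi(0)$ on $A_j$. Then*
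$$
\sum_j\alpha_{A_j}k_jt_j\le g .\tag{8}
$$

*Proof.* Suppose that (8) fails, and discard the indices with $\alpha_{A_j}t_j=0$. Choose $\eta>0$ such that the numbers $\theta_j=\alpha_{A_j}(t_j-2\eta)$ are positive and $\sum_jk_j\theta_j>g$. Then choose $0<\nu_j<k_j\theta_j$ with $\sum_j\nu_j>g$.

Let $0<\varepsilon<1$ be small, and put $\kappa=\varepsilon^{\max_j k_j}$. Below, $C$ denotes constants independent of $\varepsilon$, $z$ and $N$. For a fixed $j$, call the sum of all but the $R_j$ largest entries of a spectrum its *tail*.

For small $\varepsilon$, the tail of $r_{A_j}(0)$ is at least $t_j-\eta$. Every $s\in\Delta_{A_j}$ then has tail at least $t_j-2\eta$.

Let $\tau(z)$ be the tail of $r_{A_j}(z)$. By the Eckart–Young theorem, $w(z)\tau(z)$ is the squared distance from $\psi_\kappa(z)$ to the vectors of rank at most $R_j$ across $A_j$. Hence
$$
w(z)\tau(z)\le C\varepsilon^{2k_j}\qquad\text{for }|z-p_j|<2\varepsilon .
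$$
Grouping the entries into the tail and the rest can only decrease relative entropy. For $s\in\Delta_{A_j}$ this gives
$$
I\big(s,r_{A_j}(z)\big)\geq(t_j-2\eta)\ln\frac1{\tau(z)}-\ln2 .
$$
Since $\theta_j\le1$, the right hand side of (7) on this disc is at most
$$
(1-\theta_j)\ln w(z)+\theta_j\ln\big(w(z)\tau(z)\big)+\ln2\le2k_j\theta_j\ln\varepsilon+C .
$$
By Hartogs' lemma, for all sufficiently large $N$,
$$
\|v_N(z)\|\le C^N\varepsilon^{Nk_j\theta_j}\qquad\text{on }|z-p_j|=\varepsilon .\tag{9}
$$

The polynomial $W(z)=\prod_j(1-z/p_j)^{\lceil N\nu_j\rceil}$ has degree greater than $Ng$. Thus $v_N(z)/(zW(z))=O(|z|^{-2})$ at infinity, and its residues sum to zero. For small $\varepsilon$ this reads
$$
v_N(0)=-\sum_j\frac1{2\pi i}\oint_{|z-p_j|=\varepsilon}\frac{v_N(z)}{zW(z)}\,dz .
$$
On the $j$-th circle, $|zW(z)|\geq C^{-N}\varepsilon^{N\nu_j+1}$. Together with (9), this gives
$$
\|v_N(0)\|\le\sum_j\big(C\varepsilon^{k_j\theta_j-\nu_j}\big)^N .
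$$
For a sufficiently small fixed $\varepsilon$ the right hand side tends to zero, contradicting (6). ∎

### C. The converse in Theorem 1

If $m=0$ there is nothing to prove. Otherwise we construct a unit vector $\varphi$ whose marginals are all *flat*, meaning multiples of projections. It will be a sum of terms, each of which has relatively small rank across all sets outside some laminar family.

Let $q=2^L$. Index a $q\times q$ matrix by bit strings $a,b\in\{0,1\}^L$, and put
$$
M_{ab}=i^{\operatorname{dist}(a,b)},\qquad\text{that is,}\qquad M=\begin{pmatrix}1&i\\ i&1\end{pmatrix}^{\otimes L},
$$
where $\operatorname{dist}$ is the Hamming distance. The entries have modulus one, and $MM^*=q\mathbf 1$. With $\delta_0=2e^{-L/18}$, there is a decomposition
$$
M=M'+M'',\qquad\operatorname{rank}M'\le\delta_0q,\qquad\#\{(a,b):M''_{ab}\neq0\}\le\delta_0q^2 .\tag{10}
$$

This is a weak form of the non-rigidity found in [13], and we prove it by the interpolation idea used there. Choose a polynomial $P$ of degree at most $L/3$ with $P(t)=i^t$ for all integers $t$ satisfying $|t-L/2|\le L/6$. Put $M'_{ab}=P(\operatorname{dist}(a,b))$. Each column of $M'$ is a multilinear polynomial of degree at most $L/3$ in the bits of $a$. By Hoeffding's inequality,
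$$
\operatorname{rank}M'\le\sum_{j\le L/3}\binom Lj\le qe^{-L/18}.
$$
The difference $M''=M-M'$ vanishes unless $|\operatorname{dist}(a,b)-L/2|>L/6$. The same inequality bounds the fraction of such pairs by $2e^{-L/18}$. This proves (10).

To any $q\times q$ matrix $X$ we associate a vector on four registers of dimension $q$:
$$
\Gamma(X)=\frac1q\sum_{a,b}X_{ab}\,|a\rangle_1|a\rangle_2|b\rangle_3|b\rangle_4 .\tag{11}
$$
Its rank across one or three registers is at most $q$. Its rank across $\{1,2\}$ or $\{3,4\}$ is $\operatorname{rank}X\le q$. Its rank across any other pair is the number of non-zero entries of $X$, which is at most $q^2$. The vector $\Gamma(M)$ has norm one, attains all these upper bounds, and has flat marginals on all sets of registers.

For each crossing pair $A,B$, taken in a fixed order, introduce four new registers. Place register 1 at a site of $A\cap B$, register 2 at a site of $A\setminus B$, register 3 at a site of $B\setminus A$, and register 4 in $\mathcal K$. Thus $A$ holds $\{1,2\}$ and $B$ holds $\{1,3\}$. Each site receives at most $m$ registers, which we embed isometrically in $\mathbb C^d$.

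Let $\varphi$ be the tensor product of the $m$ vectors $\Gamma(M)$. Its marginal on each $A\in\mathcal F$ is flat, of some rank $D_A$.

Now insert (10) in every factor and expand:
$$
\varphi=\sum_\omega\varphi_\omega .
$$
The $2^m$ indices $\omega$ select one member from each crossing pair $A,B$. Selecting $A$ means using $\Gamma(M')$, and selecting $B$ means using $\Gamma(M'')$.

Replacing $M$ by any other matrix never increases the rank of (11) across any set of registers. By (10), it reduces the rank across the selected set to at most $\delta_0$ times its former value. Ranks multiply under tensor products. Hence $\varphi_\omega$ has rank at most $\delta_0D_A$ across every set $A$ which $\omega$ selects at least once. The sets which $\omega$ never selects contain no crossing pair, so they form a laminar family $\mathcal L_\omega$.

Choose positive integers $k_A$ and distinct non-zero numbers $p_A$, for $A\in\mathcal F$, and put
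$$
\psi(z)=\sum_\omega\ \prod_{A\in\mathcal L_\omega}\Big(1-\frac z{p_A}\Big)^{k_A}\ \varphi_\omega .
$$
Then $\psi(0)=\varphi$, and the degree of $\psi$ is at most $\max_{\mathcal L}\sum_{A\in\mathcal L}k_A$, the maximum being over laminar subfamilies.

Near $p_A$, the terms with $A\in\mathcal L_\omega$ are $O(|z-p_A|^{k_A})$. The sum of the remaining terms has rank at most $2^m\delta_0D_A=\delta D_A$ across $A$. Since the marginal of $\varphi$ is flat, the Lemma applies with $R_A=\lfloor\delta D_A\rfloor$ and $t_A\geq1-\delta$. It gives
$$
(1-\delta)\sum_{A\in\mathcal F}k_A\alpha_A\le\max_{\mathcal L}\sum_{A\in\mathcal L}k_A .\tag{12}
$$

By scaling and continuity, (12) holds for all real $k_A\geq0$. It then holds for weights of either sign: replacing negative weights by zero can only increase the left side, and it leaves the right side unchanged because subfamilies of laminar families are laminar. So no hyperplane separates $(1-\delta)\alpha$ from $\Lambda(\mathcal F)$, and $(1-\delta)\alpha\in\Lambda(\mathcal F)$. Letting $L\to\infty$ completes the proof of Theorem 1. ∎

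### D. The converse in Theorem 2

Let $\alpha$ be $Q$-attainable, and suppose that $\alpha_A+\alpha_B>1$ for a crossing pair. Place four qubit registers as above for this pair alone, and put all other sites in fixed pure states. Using (11) with $q=2$, take
$$
\psi(z)=\Gamma\begin{pmatrix}1+z&i(1-z)\\ i(1-z)&1+z\end{pmatrix},\qquad z=x+iy .
$$
Then $\|\psi(z)\|^2=1+|z|^2$. Apart from zeros, the unnormalized marginal on $A$ has eigenvalues $|1\pm iz|^2/2$. The one on $B$ has eigenvalues $|1\pm z|^2/4$, each twice. The normalized spectra therefore have $\ell_1$-distances $2|y|/(1+|z|^2)$ and $2|x|/(1+|z|^2)$, respectively, from their values at $z=0$.

As $\kappa,\eta\to0$, the smaller of the two bounds (7) for $A$ and $B$ converges, uniformly on $|z|<1$, to
$$
f(z)=\ln(1+|z|^2)-\frac{2\max(\alpha_Bx^2,\alpha_Ay^2)}{(1+|z|^2)^2}.
$$
Choose $a>1-2\alpha_B$ and $b>1-2\alpha_A$ with $a+b<0$. Then choose $0<R<1$ such that $f(t)<at^2$ and $f(it)<bt^2$ for $0<t\le R$. By (6), (7) and Hartogs' lemma, for every $\gamma>0$ there is a subharmonic function $u$ on $\mathbb C$, namely a suitable $u_N$, with
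$$
u(0)\geq-\gamma,\qquad u\le f+\gamma\quad\text{on }|z|\le R .\tag{13}
$$

Put $c=-2(a+b)/\pi>0$. On the quarter disc $|z|\le R$, $x,y\geq0$, consider
$$
h(z)=a\operatorname{Re}z^2+c\operatorname{Im}(z^2\ln z)+C\operatorname{Im}z^2 ,
$$
with the principal logarithm and $h(0)=0$. This function is continuous, and harmonic in the interior. On the straight sides, $h(t)=at^2$ and $h(it)=bt^2$, so $h\geq f$ there.

For $C=0$ we have $h>f$ on the arc near its two endpoints. On the rest of the arc, $\operatorname{Im}z^2$ is bounded below by a positive number. Hence we can fix $C\geq0$, independently of $\gamma$, such that $h\geq f$ on the whole boundary.

By (13) and the maximum principle, $u\le h+\gamma$ on the quarter disc. Since $f$ is invariant under reflection in either axis, the reflected bounds hold on the other three quarters. For $0<t<R$, the mean value inequality gives
$$
-\gamma\le u(0)\le\frac2\pi\int_0^{\pi/2}h(te^{i\phi})\,d\phi+\gamma=\frac2\pi\,t^2\,(c\ln t+C')+\gamma ,
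$$
where $C'$ depends on neither $t$ nor $\gamma$. Choosing first $t$ and then $\gamma$ small gives a contradiction. ∎

### E. Proof of Theorem 3

Use one qubit at each site and $2\ell-n\geq1$ further qubits in $\mathcal K$. For a graph on these $2\ell$ qubits, consider the graph state
$$
\varphi=2^{-\ell}\sum_{x\in\{0,1\}^{2\ell}}(-1)^{\sum_{\{i,j\}\text{ an edge}}x_ix_j}\,|x\rangle .
$$
Call an $\ell$-element set $A\in\mathcal F$ *good* if the $\ell\times\ell$ adjacency matrix between $A$ and the remaining qubits is invertible over $\mathbb F_2$. For a good set, the coefficient matrix of $\varphi$ across $A$ is a multiple of a Hadamard matrix, so the marginal is flat of rank $2^\ell$.

In a uniformly random graph, each set is good with probability $\prod_{j=1}^\ell(1-2^{-j})>\frac14$. We can therefore fix a graph with
$$
\sum_{A\text{ good}}\alpha_A\geq\frac14\sum_{A\in\mathcal F,\ |A|=\ell}\alpha_A .\tag{14}
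$$
If there is no good set, (14) already gives the bound, so assume there is one.

Let $\det_A\chi$ be the determinant of the coefficient matrix of a vector $\chi$ across $A$. It is an irreducible homogeneous polynomial of degree $2^\ell$. For $A\neq B$ these polynomials are not proportional. To see this, match the qubits of $A$ with the remaining ones by Bell pairs, pairing a site of $A\setminus B$ with a qubit of $\mathcal K$. The resulting vector has full rank across $A$, but not across $B$.

Consequently $G=\prod_{A\text{ good}}\det_A$ has no repeated factor, and $G(\varphi)\neq0$. The discriminant of $t\mapsto G(t\varphi+\chi)$ is then a non-zero polynomial in $\chi$. This follows from Gauss' lemma, in linear coordinates having $\varphi$ as the first axis. Choose $\chi$ such that neither this discriminant nor $G(\chi)$ vanishes.

For $\psi(z)=\varphi+z\chi$ and each good $A$, the polynomial $\det_A\psi(z)$ has $2^\ell$ zeros. All these zeros are non-zero and distinct, also for different $A$. At each of them the Lemma applies with $k_j=1$, $R_j=2^\ell-1$ and $t_j=2^{-\ell}$. With $g=1$ we obtain $\sum_{A\text{ good}}\alpha_A\le1$, and (14) proves the first assertion.

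The upper bound on the common fraction is the case $\ell=\lfloor n/2\rfloor+1$. For the lower bound, a uniformly random maximal chain of non-empty subsets is laminar and contains $A$ with probability $1/\binom n{|A|}\geq1/\binom n{\lfloor n/2\rfloor}$. The estimators of part A therefore attain this common fraction. ∎

## IV. Discussion

The two trade-offs come from different kinds of error. The obstruction in Theorem 2 involves only two subsystems and arbitrarily small deviations. The additional obstructions in Theorem 1 come from errors in which an almost singular marginal is reported to have substantial weight outside its dominant eigenspace. A measurement of the Young frame suppresses such errors at a rate which diverges as the small eigenvalues tend to zero. The Lemma shows that crossing subsystems have to share this protection, which is what one needs, for example, to certify a large Schmidt rank across many cuts.

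Our theorems concern fractions guaranteed for all non-singular states and all errors. They do not say that splitting the copies is the best procedure at each particular state.

We have also not determined the $I$-attainable region for a general family in a fixed small dimension. When the crossing graph is bipartite, its stable set polytope is described by the edge inequalities alone, and since $I\geq Q$, Theorem 2 shows that the region is $\Lambda(\mathcal F)$ already for qubits. For the family of all pairs among many qubits, our bounds leave a gap between a common fraction of order $1/n$ and $1/2$. It would be interesting to know whether the limited entanglement that one qubit can share allows a better measurement there.
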